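# REPEATING THE ROWS AT DYADIC SCALES MAKES HAN'S ALGORITHM A POLYNOMIAL METHOD FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han's algorithm solves linear inequalities in a least squares sense by alternating a least squares solve on the active rows with an exact line search. Bramley and Winnicka conjectured a linear bound on its number of iterations, in the hope of obtaining a numerically stable polynomial method for linear programming. This paper obtains such a method by changing the system and leaving the algorithm alone. For every real $m\times n$ matrix $A$ of full column rank, the algorithm, started at the origin, finds the exact least squares solution of the mixed system $Ax=0$, $2^kAx\le -e$ $(k=0,\dots,K)$ in $O(m(K+1))$ iterations, with an absolute constant. One run with $K=O(L)$, followed by a projection, solves a linear program with integer data of length $L$, and this application tolerates rounding errors. If the right hand side may be changed between iterations, an exact least squares solution of any integer system, consistent or not, is found in $O(\sqrt m\,L)$ iterations. The conjecture for arbitrary systems is not decided here.

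## 1. Introduction

Let $A\in\Re^{m\times n}$ and $b\in\Re^m$. A least squares solution of $Ax\le b$ is a minimizer of $\|(Ax-b)_+\|$, where $v_+$ is the positive part of $v$ and $\|\cdot\|$ is the two-norm. Han [8] computes one by treating the active inequalities as equations, solving these in a least squares sense, and searching along the resulting direction. He proved that the process is finite.

Bramley and Winnicka [1] gave an efficient implementation, which also accepts mixed systems of equations and inequalities. They never observed more than $\max(m,n)+1$ iterations, and they closed by asking whether this bound always holds. Their reason was that the algorithm would then be a polynomial method for linear programming. Since it factors only submatrices of one fixed matrix, they also expected it to be numerically stable.

We reach that goal without the general conjecture. Let $e$ be the vector of ones, let $A$ have full column rank, and consider

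$$
Ax=0,\qquad 2^kAx\le -e\quad(k=0,1,\dots,K). \tag{1}
$$

This inconsistent system has no new variables, and each of its rows is a multiple of a row of $A$. It contains $N=m(K+1)$ inequalities. We prove the following.

1. Han's algorithm, unchanged and started at $x=0$, terminates on (1) in at most $1152N+1$ iterations, whatever the entries of $A$ (Theorem 4.3). Up to the constant, this is the conjectured bound.
2. If $Ax<0$ is solvable with margin $\rho$, then $K=O(\log(2m/\rho))$ makes the result a solution (Theorem 5.2). For integer data of length $L$, one run with $K=O(L)$ and one projection solve a linear program (Theorem 5.3).
3. With the matrix of (1) and a varying right hand side, followed by at most $m$ iterations on the original system, an exact least squares solution of any integer system $Ax\le b$ is found in $O(\sqrt m\,L)$ iterations (Theorem 6.2).
4. The applications in item 2 tolerate rounding errors (Theorem 7.1). They also remain polynomial for a variant that factors only unscaled row submatrices of $A$ (Theorem 7.2).

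To our knowledge, no polynomial bound for linear programming by Han's iteration has been published. Finite termination is known for it and for related Newton methods [8, 13, 15]. Among other methods built on least squares solves, Wolfe's algorithm and the Lawson–Hanson algorithm can take exponentially many steps [5, 6]. The method of Fujishige, Kitahara and Végh [7] has a bound polynomial in a circuit imbalance measure, which can be exponential in $L$. Chen and Mangasarian [2] smooth the function $(\cdot)_+$, and a polynomial smoothing Newton method appeared recently [4], but those methods give up the piecewise quadratic objective. We do not improve the best bounds for linear programming by arbitrary methods; see [12] for the recent strongly polynomial algorithms.

The reason (1) works is that $\sum_k(1-2^ks)_+^2$ behaves like $-\log_2 s$ for $2^{-K}<s<1$. The copies of a row therefore form a piecewise quadratic barrier. Our estimates far from the solution, and the continuation in Section 6, adapt the barrier analysis of Nesterov and Nemirovskii [14]. Self-concordance is replaced by a stability condition on the Hessian, of the kind studied in [11]. Applying Newton's method with a line search to one fixed barrier function goes back to Iri and Imai [10]. Exact termination in a number of steps independent of the data needs a further counting argument, which is in the spirit of variable fixing [17].

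Section 2 introduces graded systems, and Section 3 bounds the number of iterations on them. Section 4 shows that (1) is graded. Sections 5 and 6 give the applications, and Section 7 treats implementation.

## 2. Basics of graded systems

A mixed system has a matrix $G$ with rows $g_j^T$, a right hand side $h$, and an index set $E$. The rows in $E$ are equations $g_j^Tx=h_j$. The other $N$ rows are inequalities $g_j^Tx\le h_j$. Put $r(x)=Gx-h$, and let $z_j=r_j$ for $j\in E$ and $z_j=(r_j)_+$ otherwise. The objective is

$$
f(x)=\tfrac12\|z(x)\|^2 .
$$

It is convex and continuously differentiable, with $\nabla f=G^Tz$. Write $\gamma(x)=f(x)-\min f$.

The active set is $I(x)=E\cup\{j:r_j(x)\ge0\}$, and $G_I$ is the submatrix with rows in $I$. While $\nabla f(x)\neq0$, Han's algorithm repeats these steps:

- Set $I=I(x)$.
- Find $d$ minimizing $\|G_Id+r_I(x)\|$.
- Replace $x$ by a minimizer $x^+$ of $f$ on the line $x+\lambda d$.

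Define $\|v\|_x=\|G_{I(x)}v\|$ and $\Delta(x)=\|d\|_x$. The normal equations give $\nabla f(x)^Tv=-(G_Id)^TG_Iv$, so

$$
\nabla f(x)^Td=-\Delta^2,\qquad \Delta=\max\{|\nabla f(x)^Tv|:\|v\|_x\le1\}. \tag{2}
$$

**DEFINITION 2.1.** *A mixed system is $\delta$-graded if $G_E$ has full column rank and, whenever $\|x'-x\|_x\le\delta$,*

$$
\tfrac12\|v\|_x\le\|v\|_{x'}\le2\|v\|_x\quad\text{for all }v .
$$

Such a system has a unique least squares solution $x^*$. We abbreviate $\|\cdot\|_{x^*}$ to $\|\cdot\|_*$.

**PROPOSITION 2.2.** *If the system is $\delta$-graded and $\|v\|_x\le\delta$, then*

$$
\tfrac18\|v\|_x^2\le f(x+v)-f(x)-\nabla f(x)^Tv\le2\|v\|_x^2 \tag{3}
$$

*and* $(\nabla f(x+v)-\nabla f(x))^Tv\ge\frac14\|v\|_x^2$.

*Proof.* The function $t\mapsto f(x+tv)$ has a continuous, piecewise linear derivative. Except at finitely many points its second derivative is $\|v\|_{x+tv}^2$. On $[0,1]$ this lies between $\frac14\|v\|_x^2$ and $4\|v\|_x^2$. Integrate. □

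**PROPOSITION 2.3.** *For a $\delta$-graded system and any $x$:*

1. $f(x)-f(x^+)\ge\frac18\min(\Delta,4\delta)^2$.
2. *If $\Delta<\delta/4$, then $\gamma(x)\le2\Delta^2<\delta^2/8$.*
3. $\gamma(x^+)\le\gamma(x)-\min\big(\delta^2/128,\ \gamma(x)/16\big)$.
4. *If $\gamma(x)<\delta^2/8$, then $\|x-x^*\|_*^2\le8\gamma(x)<\delta^2$.*

*Proof.* For part 1, apply (2) and (3) to $v=td$ with $t=\min(1/4,\delta/\Delta)$.

For part 2, every $v$ with $\|v\|_x=\delta$ satisfies $\nabla f(x+v)^Tv\ge-\Delta\delta+\delta^2/4>0$. Since $f$ is nonincreasing along the segment from $x$ to $x^*$, the length $\ell=\|x^*-x\|_x$ is at most $\delta$. Then (3) gives $\gamma\le\Delta\ell-\ell^2/8\le2\Delta^2$.

Part 3 follows from part 1 if $\Delta\ge\delta/4$, and from parts 1 and 2 otherwise.

For part 4, apply (3) at $x^*$. This gives $\gamma(x^*+v)\ge\|v\|_*^2/8$ for $\|v\|_*\le\delta$. By convexity, $\gamma\ge\delta^2/8$ outside that ball. □

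## 3. Termination of Han's algorithm on graded systems

Proposition 2.3 gives linear convergence, but it does not bound the time of termination. The solution may lie arbitrarily close to many of the hyperplanes $g_j^Tx=h_j$. The next lemma shows that the algorithm jumps over the ranges of $\gamma$ in which none of these hyperplanes matters. Write $r^*=r(x^*)$.

**LEMMA 3.1.** *If the system is $\delta$-graded and $\gamma(x)<\delta^2/8$, then*

$$
\gamma(x^+)\le40\sum_{j\notin E,\ (r_j^*)^2\le32\gamma(x)}(r_j^*)^2 .
$$

*Proof.* Let $I=I(x)$ and $I^*=I(x^*)$, and let $S$ be their symmetric difference. By Proposition 2.3(4), the norms $\|\cdot\|_x$ and $\|\cdot\|_*$ agree within a factor 2.

For $j\in S$, one of $r_j(x)$ and $r_j^*$ is negative and the other is not. Row $j$ is active at one of the two points, so

$$
|r_j^*|\le|g_j^T(x-x^*)|\le2\|x-x^*\|_*\le\sqrt{32\gamma(x)} .
$$

It therefore suffices to show that $\gamma(x^+)\le40\|r_S^*\|^2$.

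Put $v=x+d-x^*$. The normal equations at the two points are

$$
G_I^T(r_I^*+G_Iv)=0,\qquad G_{I^*}^Tr_{I^*}^*=0 .
$$

Subtract them and multiply by $v^T$ to get $\|v\|_x^2\le\|r_S^*\|\,\|G_Sv\|$. Also

$$
\|G_Sv\|^2\le\|v\|_x^2+\|v\|_*^2\le5\|v\|_x^2 .
$$

Hence $\|v\|_*^2\le4\|v\|_x^2\le20\|r_S^*\|^2$.

If $20\|r_S^*\|^2\le\delta^2$, then (3) at $x^*$ gives $\gamma(x^+)\le\gamma(x+d)\le40\|r_S^*\|^2$. Otherwise $40\|r_S^*\|^2>2\delta^2>\gamma(x^+)$. □

**THEOREM 3.2.** *On a $\delta$-graded system with $N$ inequalities, Han's algorithm started at $x^0$ reaches $x^*$ in at most*

$$
128\left(N+\frac{\gamma(x^0)}{\delta^2}\right)+1
$$

*iterations.*

*Proof.* Write $\gamma_t=\gamma(x^t)$. By Proposition 2.3(3), at most $128\gamma_0/\delta^2$ iterations have $\gamma_t\ge\delta^2/8$. Let $T$ be the set of iterations with $\gamma_t<\delta^2/8$ and $\gamma_{t+1}>0$. These are consecutive, and they satisfy $\gamma_{t+1}\le\frac{15}{16}\gamma_t$. At most one iteration belongs to neither class, so it remains to show $|T|\le128N$.

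For $t\in T$, charge inequality $j$ the amount

$$
c_{jt}=\begin{cases}\min\big(1,\ 40(r_j^*)^2/\gamma_{t+1}\big)&\text{if }(r_j^*)^2\le32\gamma_t,\\0&\text{otherwise.}\end{cases}
$$

By Lemma 3.1, $\sum_jc_{jt}\ge1$ for each $t\in T$.

Fix an inequality $j$ that receives a positive charge. Then $r_j^*\ne0$, so there is a last iteration $l$ at which it is charged. For $t=l-1-i\in T$ with $i\ge0$,

$$
\gamma_{t+1}\ge(16/15)^i\gamma_l\ge(16/15)^i(r_j^*)^2/32 .
$$

Since $1280(15/16)^{111}<1$, we obtain

$$
\sum_tc_{jt}\le1+\sum_{i\ge0}\min\big(1,\ 1280(15/16)^i\big)\le1+111+16=128 .
$$

Summing over $j$ gives $|T|\le128N$. □

The linear dependence on $N$ cannot be improved.

**PROPOSITION 3.3.** *For each $N$ there is a system with $N$ inequalities, $\delta$-graded for every $\delta$, on which the algorithm started at $0$ takes at least $N$ iterations.*

*Proof.* In $\Re^N$ take the equations $2x=0$ and the inequalities $x_{j-1}-x_j\le\epsilon$, $j=1,\dots,N$, where $x_0$ stands for the constant 1. Then $4\|v\|^2\le\|v\|_x^2\le8\|v\|^2$ at every $x$, so the system is graded.

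Let $\epsilon>0$. If an iterate is supported on the first $t$ coordinates, the inequalities with $j\ge t+2$ are inactive. The next iterate is then supported on the first $t+1$ coordinates. It remains to show that $x_N^*\ne0$ for small $\epsilon$, and by continuity we may take $\epsilon=0$.

Put $z_j=(x_{j-1}^*-x_j^*)_+$ and $z_{N+1}=0$. Optimality gives $4x_j^*=z_j-z_{j+1}$. If $x_j^*=z_j=0$ with $j\ge2$, then $x_{j-1}^*\le0$ and $4x_{j-1}^*=z_{j-1}\ge0$, so both vanish. Thus $x_N^*=0$ would imply $x_1^*=z_1=0$, contradicting $z_1=(1-x_1^*)_+$. □

## 4. Modification of the system

Let $B$ have full column rank and satisfy $\|Av\|\le\|Bv\|$ for all $v$. The main choice is $B=A$, after dependent columns of $A$ have been deleted. If $\|A\|\le1$, the identity matrix is another. For $\tau>0$, the *dyadic system* is

$$
Bx=c,\qquad 2^k(a_i^Tx-b_i)\le-\tau\quad(1\le i\le m,\ 0\le k\le K). \tag{4}
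$$

Put $s_i(x)=b_i-a_i^Tx$. Inequality $(i,k)$ is active if and only if $2^ks_i\le\tau$. For $k\ge1$ we call $(i,k-1)$ its *predecessor*. The predecessor of an active row is active, and has residual at least $\tau/2$.

**LEMMA 4.1.** *Let the index sets $I$ and $J$ contain the equations. If the predecessor of every row $(i,k)\in J$ with $k\ge1$ lies in $I$, then $\|G_Jv\|\le2\|G_Iv\|$ for all $v$.*

*Proof.* Separating the rows with $k=0$ gives

$$
\|G_Jv\|^2\le\|Bv\|^2+\|Av\|^2+4\sum_{(i,k)\in I}4^k(a_i^Tv)^2\le4\|G_Iv\|^2 .\qquad\square
$$

**PROPOSITION 4.2.** *If $\|x'-x\|_x\le\tau/4$, then every row $(i,k)$ with $k\ge1$ that is active at one of $x,x'$ has its predecessor active at the other. Consequently (4) is $\tau/4$-graded.*

*Proof.* Let $\sigma=|s_i(x')-s_i(x)|$. If $(i,k)$ is active at $x$, then $2^k\sigma\le\tau/4$. So $2^ks_i(x')\le5\tau/4$, and $(i,k-1)$ is active at $x'$.

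Suppose next that $(i,k-1)$ is inactive at $x$. Let $l\le k-1$ be the least index with $2^ls_i(x)>\tau$. If $l\ge1$, row $(i,l-1)$ is active at $x$, so $2^{l-1}\sigma\le\tau/4$. If $l=0$, then $\sigma\le\|B(x'-x)\|\le\tau/4$. In both cases $2^ls_i(x')>\tau/2$, so $(i,k)$ is inactive at $x'$.

Lemma 4.1 now gives both inequalities of Definition 2.1. □

Let $\mathcal D_K(A,B)$ denote (4) with $b=0$, $c=0$ and $\tau=1$. System (1) is $\mathcal D_K(A,A)$.

**THEOREM 4.3.** *Let $A$ be any real $m\times n$ matrix, let $B$ be as above, and put $N=m(K+1)$. Han's algorithm started at $0$ finds the exact least squares solution of $\mathcal D_K(A,B)$ in at most $1152N+1$ iterations. Every matrix it factors has full column rank and condition number at most $2^{K+1}\operatorname{cond}(B)$.*

*Proof.* Apply Theorem 3.2 with $\delta=1/4$ and $\gamma(0)\le f(0)=N/2$. The last assertion follows from $\|Bv\|\le\|v\|_x\le2^{K+1}\|Bv\|$. □

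Because the rank is full, Han's version and the QR version of [1] produce the same iterates. The active copies of a row can be merged before factoring. For $B=A$ an iteration thus costs $O(mn^2+N\log N)$ arithmetic operations, including the line search.

We record two facts about (4) for later use. Its gradient is

$$
\nabla f(x)=B^T(Bx-c)+A^Ty(x),\qquad y_i(x)=\sum_{k=0}^K2^k(\tau-2^ks_i)_+ , \tag{5}
$$

and

$$
y_i(x)\,s_i(x)\le\tau^2 . \tag{6}
$$

Inequality (6) is clear if $s_i\le0$ or $y_i=0$. Otherwise let $t$ be the largest of the numbers $2^ks_i/\tau$ that does not exceed 1. Then

$$
y_is_i\le\tau^2\sum_{j\ge0}t2^{-j}(1-t2^{-j})=\tau^2\left(2t-\tfrac43t^2\right)\le\tau^2 .
$$

## 5. Application to linear separability and linear programming

Call $x$ *accurate* for $\mathcal D_K(A,B)$ if $\gamma(x)<1/128$. The final iterate in Theorem 4.3 is accurate. Only accuracy is used in this section, which will allow for rounding errors later.

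**LEMMA 5.1.** *Let $x$ be accurate. Suppose that $Aw\le0$, $\|Bw\|\le1$ and $-a_i^Tw\ge\rho>0$. If $k\le K$ and $2^k>8\sqrt m/\rho$, then $-a_i^Tx>2^{-k}$.*

*Proof.* Let $y=y(x^*)$. By (5), $B^TBx^*=-A^Ty$. By (6), $\|Bx^*\|^2=y^Ts(x^*)\le m$. Hence

$$
\rho y_i\le-y^TAw=(Bx^*)^TBw\le\sqrt m .
$$

Since $\rho\le\|Aw\|\le1$, we have $k\ge4$. If $(i,k-1)$ were active at $x^*$, its predecessor would have residual at least $1/2$. That would give $y_i\ge2^{k-3}>\sqrt m/\rho$, a contradiction.

So $(i,k-1)$ is inactive at $x^*$. Proposition 2.3(4) gives $\|x-x^*\|_*<1/4$, and Proposition 4.2 shows that $(i,k)$ is inactive at $x$. □

Strict separation of two finite point sets is a system $Ax<0$. It has a row $(p^T,-1)$ for each point $p$ of the first set and a row $(-p^T,1)$ for each point of the second. The inequalities with $k=0$ in $\mathcal D_K(A,B)$ are the formulation used in [1]. Define the margin

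$$
\rho=\max_{\|Bw\|\le1}\ \min_i\,(-a_i^Tw).
$$

**THEOREM 5.2.** *If $\rho>0$ and $2^K>8\sqrt m/\rho$, every accurate point satisfies $Ax<0$. If $\rho>0$ is unknown, runs with $K=1,2,4,\dots$ find such a point in $O(m\log(2m/\rho))$ iterations in total.*

*Proof.* Apply Lemma 5.1 with $k=K$ to every row, and sum the bounds of Theorem 4.3. □

For integer data, let $L$ be the total binary length. Then $L\ge mn$, and all subdeterminants have magnitude at most $D=2^L$.

The optimal primal-dual pairs of a linear program are the solutions of a system $Cv\le p$, consisting of primal feasibility, dual feasibility and a nonpositive duality gap. Given any integer system $Cv\le p$, form

$$
A=\begin{bmatrix}C&-p\\0&-1\end{bmatrix}
$$

and delete dependent columns. The last column is necessarily kept. Let the result be $m\times n$, where $m\ge2$, and put $\alpha=mnD$.

**THEOREM 5.3.** *Let $K=\lceil14\log_2\alpha\rceil+9$, and let $x$ be accurate for (1). Set*

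$$
Z=\{i:-a_i^Tx\le1/(16\alpha^3)\},\qquad x'=x-A_Z^\dagger A_Zx .
$$

*Then $Cv\le p$ is consistent if and only if $m\notin Z$. In that case $Ax'\le0$ and $x_n'>0$, so $x'/x_n'$ gives an exact solution. Thus $O(mL)$ iterations of Han's algorithm and one projection solve the system.*

*Proof.* Put $\theta=1/(16\alpha^3)$ and $s=-Ax$. Let $P$ be the set of rows $i$ for which some $w$ has $Aw\le0$ and $a_i^Tw<0$. The system $Cv\le p$ is consistent exactly when $m\in P$.

Let $i\in P$. By Cramer's rule, a vertex $w$ of $\{Aw\le0,\ a_i^Tw\le-1\}$ has entries of magnitude at most $D$. Hence $\|Aw\|\le\alpha^2$. Apply Lemma 5.1 with $\rho=\alpha^{-2}$ and $8\alpha^3<2^k\le16\alpha^3$. This gives $s_i>\theta$.

Let $i\notin P$. By Farkas' lemma, $-a_i$ is a nonnegative combination of linearly independent rows of $A$. The coefficients are at most $D$, by Cramer's rule. Since $f(x)\le N$, every $s_j$ is at least $-2^{-K}\sqrt{2N}$. Therefore

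$$
|s_i|\le\alpha\,2^{-K}\sqrt{2N}.
$$

Now $\sqrt{2N}\le\alpha2^{K/2}$, so the choice of $K$ gives

$$
\alpha^3\,2^{-K}\sqrt{2N}<\theta . \tag{7}
$$

It follows that $Z$ is the complement of $P$.

If $A_Z$ is empty or zero, then $x'=x$ and we are done. Otherwise a largest nonsingular submatrix of $A_Z$ has an inverse of norm at most $nD$. By interlacing of singular values, $\|A_Z^\dagger\|\le nD$. For every $i$, (7) then gives

$$
|a_i^T(x-x')|\le\sqrt n\,D\cdot nD\cdot\sqrt m\,\alpha\,2^{-K}\sqrt{2N}<\theta .
$$

Hence $A_Px'<0$, while $A_Zx'=0$. □

## 6. Application to inconsistent systems

Let $A$ and $b$ be integer, with dependent columns of $A$ deleted. We now minimize $\Phi(x)=\frac12\|(Ax-b)_+\|^2$ exactly. Let $\Phi^*$ be the minimum and $\bar z$ the unique optimal residual. The first lemma is a quantitative form of Han's finite termination theorem.

**LEMMA 6.1.** *If $\sqrt{2(\Phi(x)-\Phi^*)}<1/\big((n+1)2^mD^3\big)$, then Han's algorithm for $Ax\le b$, started at $x$, terminates within $m$ iterations.*

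*Proof.* Every later iterate satisfies the hypothesis, so consider one iteration from a nonoptimal $x$. Let $z=(Ax-b)_+$, and let $\bar x$ be optimal. Since $A^T\bar z=0$,

$$
\Phi(x)-\Phi^*-\tfrac12\|z-\bar z\|^2=\bar z^T(z-\bar z)\ge\bar z^TA(x-\bar x)=0 .
$$

Thus $\|z-\bar z\|<1/((n+1)2^mD^3)$.

On its support, $\bar z$ is the residual of an ordinary least squares problem with integer data. Its entries therefore have a Gram determinant $Q$ as a common denominator, and $Q\le2^mD^2$ by the Cauchy–Binet formula. Consequently $\bar z$ vanishes outside $J=I(x)$, and $A_J^T\bar z_J=0$.

The equations $A_Jx'=(b+\bar z)_J$ are consistent. Otherwise some integer vector $w$ with $A_J^Tw=0$, having at most $n+1$ nonzero entries of magnitude at most $D$, would satisfy $w^T(b+\bar z)_J\neq0$. This would give

$$
1/Q\le|w^T(b+\bar z)_J|=|w^T(\bar z-z)_J|<1/Q .
$$

It follows that the residual on $J$ at $x+\lambda d$ is $(1-\lambda)z_J+\lambda\bar z_J$. This is nonnegative for $0\le\lambda\le1$. If no row outside $J$ is violated at $x+d$, the iteration attains $\Phi^*$.

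Otherwise, on $[0,1]$ the line search function has derivative

$$
-(1-\lambda)\Delta^2+\sum_{i\notin J}\big(a_i^T(x+\lambda d)-b_i\big)_+\,a_i^Td .
$$

This is negative at 0 and positive at 1. At its zero the sum is positive, so the next active set strictly contains $J$. As $J$ is nonempty, this case can occur at most $m-1$ times. □

**THEOREM 6.2.** *An exact least squares solution of an integer system $Ax\le b$ of length $L$ can be found in $O(\sqrt m\,L)$ iterations of Han's algorithm in exact arithmetic. At most $m$ final iterations use the original system. All others use the matrix of (1), with $K=O(L)$ and a right hand side that changes between iterations.*

*Proof.* Use (4) with $B=A$. We pass through a sequence of right hand sides, iterating on each until $\Delta\le\tau/100$.

Suppose a change of right hand side leaves $\Delta<\tau/16$. Then $\gamma<\tau^2/128$ by Proposition 2.3(2), and each iteration multiplies $\gamma$ by at most $15/16$. By Proposition 2.3(1), $\Delta\le\tau/100$ once $\gamma\le\tau^2/80000$. Each such change therefore costs $O(1)$ iterations.

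*Starting.* Take $\tau=2^{K+1}\max(1,\|b\|)$ and $c=b+tp$, where now $p=y(0)-b$. Then $0\le p_i\le2^{K+2}\tau$. With $q=Ax-b$,

$$
\nabla f=A^T(q+y-tp).
$$

So $x=0$ is the minimizer for $t=1$. We decrease $t$ to zero.

Put $R=\|q\|+2^K\|q_+\|$. If $\kappa_i$ is the largest active index for row $i$, then $y_i\le2^{\kappa_i+1}(\tau+2^K(q_i)_+)$. Hence

$$
|(q+y)^TAv|\le(3R+2\tau\sqrt m)\,\|v\|_x,\qquad \|y\|\le2^{K+1}(R+\tau\sqrt m). \tag{8}
$$

Suppose that $\Delta\le\tau/100$. Every active row has $2^k|q_i|\le\tau+2^K(q_i)_+$, so $\|x\|_x=O(R+\tau\sqrt m)$. Thus

$$
(q+y-tp)^T(q+b)=\nabla f^Tx\le O(\tau R+\tau^2\sqrt m).
$$

The terms on the left are bounded as follows:

- By (6), $(q+y)^Tq\ge\|q\|^2+4^K\|q_+\|^2-m\tau^2\ge R^2/2-m\tau^2$.
- Since $p\ge0$, we have $tp^Tq\le p^Tq_+\le4\tau\sqrt m\,R$.
- By (8) and $\|b\|\le2^{-K-1}\tau$, we have $|(q+y-tp)^Tb|=O(\tau R+\tau^2\sqrt m)$.

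Together these give $R=O(\tau\sqrt m)$. Now (8) yields $t|p^TAv|\le C_0\tau\sqrt m\,\|v\|_x$ for all $v$, with an absolute constant $C_0\ge1$.

Changing $t$ does not change the active set. Multiplying $t$ by $1-1/(100C_0\sqrt m)$ therefore raises $\Delta$ by at most $\tau/100$. So does setting $t=0$ once $t\|p\|\le\tau/100$. This phase takes $O(\sqrt m(K+\log m))$ changes.

*Reducing $\tau$.* Keep $c=b$, and replace $\tau$ by

$$
\tau'=\max\big(1,\ (1-1/(200\sqrt m))\,\tau\big).
$$

Only rows active for $\tau$ contribute to the change in the gradient. By (5), $\nabla f^Tv$ changes by at most

$$
(\tau-\tau')\sum_i2^{\kappa_i+1}|a_i^Tv|\le\frac{\tau}{100}\|v\|_x ,
$$

where the sum is over rows with an active copy and the norm is the old one. Every row active for $\tau$ has its predecessor active for $\tau'$. By Lemma 4.1, the old norm is at most twice the new one. The new $\Delta$ is thus at most $\tau/25<\tau'/16$. We reach $\tau=1$ after $O(\sqrt m(K+L))$ changes.

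*Finishing.* Let $\bar x$ be a vertex of $\{x:Ax\le b+\bar z\}$. It is optimal, and $\|A\bar x-b\|\le2^{O(L)}$. Put $\omega=\sum_{k=0}^K4^k$. For $\tau=1$ and $c=b$, we have $f\ge\omega\Phi$ everywhere, and

$$
f(\bar x)\le\omega\Phi^*+2^{K+1}\|\bar z\|_1+N/2+\tfrac12\|A\bar x-b\|^2 .
$$

The current point has $\gamma\le1$. Hence $\Phi(x)-\Phi^*\le2^{-K+O(L)}$. For a suitable $K=O(L)$, Lemma 6.1 applies and completes the proof. □

## 7. Implementation Details

Exact line searches can make rational iterates very long, and floating point errors can misidentify the active set. Neither obstructs the applications of Section 5.

**THEOREM 7.1.** *Let $\eta=10^{-7}$. Start at $0$ on $\mathcal D_K(A,B)$, and suppose that each iteration from a point that is not accurate satisfies the following.*

1. *The computed residual $\hat r$ has $\|\hat r-r(x)\|\le\eta$, and the active set used is $J=E\cup\{j:\hat r_j\ge0\}$.*
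2. *The direction $\hat d$ minimizes $\|(G_J+F)d+\hat r_J+\xi\|$, where $\|\xi\|\le\eta$ and $\|Fv\|\le\eta\|Bv\|/(2\sqrt N)$ for all $v$.*
3. *The new point has $f(x^+)\le f(x+\hat\lambda\hat d)+\eta$, where $\hat\lambda=1/(1200\|G_J\hat d\|)$.*

*Then an accurate point is reached within $10^6N$ iterations.*

*Proof.* Suppose $f(x)\le N/2$ and $x$ is not accurate. By Proposition 2.3(2), $\Delta\ge1/16$.

Each of $J$ and $I(x)$ contains the predecessors of the rows of the other. By Lemma 4.1, $\|G_Jv\|$ is within a factor 2 of $\|v\|_x$. With $\tilde G=G_J+F$, the norm $\|\tilde Gv\|$ is within a factor 3 of $\|v\|_x$.

Let $\hat z$ equal $\hat r$ on $J$ and zero elsewhere. Then $\|\hat z-z\|\le\eta$, this difference is supported on $J\cup I(x)$, and $\|\hat z\|\le2\sqrt N$. For $\tilde g=\tilde G^T(\hat r_J+\xi)$ we obtain

$$
|(\tilde g-\nabla f)^Tv|\le|(\hat z-z)^TGv|+|\hat r_J^TFv|+|\xi^T\tilde Gv|\le7\eta\|v\|_x .
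$$

The normal equations give $\tilde g^Tv=-(\tilde G\hat d)^T\tilde Gv$. By (2), $\|\tilde G\hat d\|\ge(\Delta-7\eta)/3$. Therefore

$$
-\nabla f^T\hat d\ge\|\tilde G\hat d\|^2-7\eta\|\hat d\|_x\ge\Big(\frac{\Delta-7\eta}{9}-7\eta\Big)\|\hat d\|_x\ge\frac{\|\hat d\|_x}{150}.
$$

The length $\ell=\|\hat\lambda\hat d\|_x$ lies in $[1/2400,\,1/600]$. By (3), the step $\hat\lambda\hat d$ lowers $f$ by at least $\ell/150-2\ell^2\ge1/720000$. So $f(x^+)\le f(x)-10^{-6}$. Since $f(0)=N/2$, the result follows. □

For the system in Theorem 5.3, perform exact iterations and round each new iterate to a grid of spacing $2^{-O(L)}$, fine enough to change $f$ by at most $\eta$. Among the first $10^6N$ iterates, the one with the least $f$ is accurate. All of them have $f\le N$, so their entries have $O(L)$ bits. The method is therefore polynomial in bit operations as well.

Now consider floating point arithmetic with unit roundoff $u$. Householder QR returns the exact solution of a least squares problem whose matrix and right hand side have relative normwise errors at most $u$ times a polynomial in the dimensions [9, Theorem 20.3]. The iterates in question satisfy $\|Bx\|\le\sqrt N$, and condition 3 can be enforced by one comparison of function values. All three conditions thus hold when $u\,2^K\operatorname{cond}(B)$ is below the reciprocal of a polynomial in the dimensions of $G$.

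In particular, let $\|A\|\le1$ and let $B$ be the identity. A system with margin $\rho>0$ is then solved with $u=\rho/\mathrm{poly}(m,n,\log(2/\rho))$. For comparison, the precision bound of Cucker and Peña [3], whose algorithm also solves the alternative system, involves the square of the condition number.

The discussion in [1] also stresses factoring submatrices of the original matrix. This can be arranged at a polynomial cost, by changing the search direction. We use the maximum volume basis familiar from preconditioning [16].

For (1), $\|v\|_x=\|W^{1/2}Av\|$, where $W$ is diagonal with entries in $[1,4^{K+1}]$. Let $J$ index $n$ independent rows of $A$. While some entry of $W^{1/2}AA_J^{-1}W_J^{-1/2}$ exceeds 2 in magnitude, make the corresponding exchange in $J$. Then perform an exact line search along

$$
d=-A_J^{-1}W_J^{-1}A_J^{-T}\nabla f(x). \tag{9}
$$

**THEOREM 7.2.** *Let $A$ be integer and of full column rank. Started at $0$, iteration (9) reaches an accurate point of (1) in $O(mnN)$ steps, with at most $n(K+1)+L$ exchanges per step. Hence a linear program can be solved in polynomially many arithmetic operations while factoring only unscaled row submatrices of the matrix $A$ of Theorem 5.3.*

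*Proof.* Each exchange at least doubles $|\det(W_J^{1/2}A_J)|$, which lies between 1 and $2^{n(K+1)}D$. This bounds the number of exchanges.

When the exchanges stop, the norm $\|v\|_J=\|W_J^{1/2}A_Jv\|$ satisfies

$$
\|v\|_J\le\|v\|_x\le2\sqrt{mn}\,\|v\|_J .
$$

By (2) and (9), $-\nabla f^Td=\|d\|_J^2$ and $\|d\|_J\ge\Delta$. If $x$ is not accurate, then $\Delta\ge1/16$, so

$$
-\nabla f^Td\ge\frac{\|d\|_x}{32\sqrt{mn}} .
$$

By (3), a step of length $1/(128\sqrt{mn})$ in $\|\cdot\|_x$ lowers $f$ by at least $1/(8192mn)$. This gives the step count. The only other factorization needed in Theorem 5.3 is that of $A_Z$. □

## 8. Summary and Future Work

Han's algorithm terminates on dyadic systems, from the origin, in a number of iterations linear in the number of rows and independent of their entries. Every linear program with integer data reduces to one such system of polynomial size. This gives the polynomial method that motivated the conjecture of Bramley and Winnicka, with a bound on the condition of every subproblem and a tolerance for rounding errors.

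The constants have not been optimized, and we have not measured performance in practice. Theorem 3.2 is sharp in $N$ for graded systems, but we do not know whether $mK$ iterations can be necessary on (1). It would also be useful to know how few copies of each row suffice for a polynomial bound.
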